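# Lagrange multipliers for Lipschitz invex problems with general cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Weak vector minimization is considered, with locally Lipschitz functions and a cone-constraint in a Banach space. Suppose that the domain has finite dimension, that the minimum is strict, and that nearby stationary points of each Lagrangian minimize it. Then there is no duality gap, and multipliers exist under a constraint qualification, for every closed convex cone, with or without interior. This extends to reflexive domains, given weak lower semicontinuity and a stronger form of strictness.

For cones with interior, under the same qualification, the range of the invex multiplier rule is found exactly. Invexity at the minimum alone suffices, on any Banach space, precisely for cones with a Schur-type property. Invexity everywhere, with a strict minimum, suffices precisely when the cone has this property or the domain has finite dimension.

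Finally, for finitely many functions on $\mathbf R^n$, the multiplier criterion for invexity, holding on an open set, implies invexity on a residual subset, with no closed-cone assumption.

**Classification:** 90C26, 90C46, 90C48.

**Key Words:** Invex, Lipschitz, weak minimum, strict minimum, Lagrangian conditions, Wolfe dual, Schur property.

## 1. Introduction

Craven (2005) asked when Lagrangian conditions with Clarke subdifferentials hold for Lipschitz problems in infinite dimensions, when the constraint cone is a general cone with interior. His Theorem 2 states necessary and sufficient conditions on a Hilbert space. It assumes invexity at the minimum, a strict minimum, a constraint qualification, a closed-cone condition, and two hypotheses on truncated problems. His Theorem 4 states a multiplier criterion for invexity.

Other multiplier rules restrict the functions or change the conclusion. Glover (1993) and Brandão, Rojas-Medar and Silva (1999) use compactly Lipschitz functions, whose difference quotients have a compactness property. Mordukhovich and Nghia (2014) obtain coderivative and approximate conditions. Brandão, Rojas-Medar and Silva (2000) give an invex alternative theorem of Gordan type.

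Neither of Craven's two theorems holds in its stated generality, as Sections 5 and 6 show. The multiplier theorem is replaced here by the following results.

- Theorems 2 and 3 allow every closed convex cone, and need no common scale function. They assume that stationary points near the minimum minimize their Lagrangians. They also assume a compactness condition, which is automatic at a strict minimum in finitely many variables.
- Theorem 4 assumes invexity only at the minimum. It allows every Banach domain, and drops the strictness, closed-cone and truncation hypotheses. The cone must be of *Schur type*.
- Theorems 6 and 7 show that this class of cones cannot be enlarged, and that the compactness condition cannot be omitted.

For finitely many differentiable functions, the criterion for invexity is due to Craven (2002); see also Martínez-Legaz (2009). The nonsmooth criteria of Craven and Glover (1985), Reiland (1990), and Rinne, Nikulin and Mäkelä (2025, Theorem 4.10) assume that certain cones are closed. For finitely many Lipschitz functions on $\mathbf R^n$, Theorem 8 removes that assumption outside a meagre set of points. The exceptional set can be nonempty.

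## 2. Formulation

The problem is

$$\text{WMIN } F(x)\quad\text{subject to}\quad -G(x)\in S. \tag{P}$$

Here $X\ne\{0\}$ and $Y$ are real Banach spaces, and $F:X\to\mathbf R^r$ and $G:X\to Y$ are locally Lipschitz. The cones $Q\subsetneq\mathbf R^r$ and $S\subset Y$ are closed and convex, with dual cones $Q^+$ and $S^+$. The cone $Q$ has interior; $S$ need not, unless this is stated.

A feasible point $p$ is a *weak minimum on* a neighbourhood $U$ if no feasible $x\in U$ has $F(x)-F(p)\in-\operatorname{int}Q$. It is a *weak minimum* if this holds for some $U$. It is a *strict minimum* if no feasible $x\ne p$ near $p$ has $F(x)-F(p)\in-Q$. A strict minimum of some $\tau F$, $\tau\in Q^+$, in Craven's sense is strict in this sense.

Put $K:=Q\times S$ and $H(x):=(F(x)-F(p),G(x))$. Denote Clarke's directional derivative by $f^\circ$, and his subdifferential by $\partial f$. Each of the following conditions asserts that there exist $0\ne\tau\in Q^+$ and $\lambda\in S^+$ with the stated property:

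$$(\forall x\in X)\quad \tau[F(x)-F(p)]+\lambda G(x)\ge0; \tag{Sad}$$

$$0\in\partial(\tau F+\lambda G)(p),\qquad \lambda G(p)=0; \tag{K2}$$

$$0\in\partial(\tau F)(p)+\partial(\lambda G)(p),\qquad \lambda G(p)=0. \tag{K3}$$

Setting $x=p$ in (Sad) gives $\lambda G(p)=0$. Hence (Sad) $\Rightarrow$ (K2) $\Rightarrow$ (K3). Also (Sad) makes $p$ a minimizer of $\tau F$ over the feasible set, and so a global weak minimum.

As in Section 5 of Craven (2005), $H$ is *invex at* $u$ if

$$(\forall x)(\exists\eta\in X)(\forall b\in K^+)\quad (bH)^\circ(u;\eta)\le b[H(x)-H(u)]. \tag{Ix}$$

If (Ix) holds at $p$, then (K3) implies (Sad), by adding the inequalities for $b=(\tau,0)$ and $b=(0,\lambda)$. Moreover (Ix) implies that, for all $0\ne\tau\in Q^+$ and $\lambda\in S^+$,

$$0\in\partial(\tau F+\lambda G)(u)\ \Rightarrow\ u\text{ minimizes }\tau F+\lambda G\text{ over }X. \tag{W}$$

Condition (W) says that the Wolfe and Lagrangian dual objectives agree at each Wolfe-feasible point $(u,\tau,\lambda)$. It is strictly weaker than (Ix), as the examples in Section 6 show.

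The constraint qualification used is:

$$\text{the convex cone generated by }G(X)+S\text{ is }Y. \tag{CQ}$$

This follows from Slater's condition, that $-G(x)\in\operatorname{int}S$ for some $x$. If $S$ has interior and (CQ) fails, separation gives $0\ne\lambda\in S^+$ with $\lambda G\ge0$ on $X$. Then $\lambda G(p)=0$ and $0\in\partial(\lambda G)(p)$. So, for such cones, (CQ) also follows from the usual exclusion of abnormal multipliers.

One finite multiplier rule is needed. It is Theorem 6.1.1 of Clarke (1983), applied to minimizing $s$ subject to $h_i(x)\le s$.

**Theorem 1 (Clarke)** Let $h_1,\dots,h_m$ be locally Lipschitz real functions on $X$, and let $u$ be a local minimizer of $\max_i h_i$. Then some convex combination $h$ of the $h_i$ satisfies $h(u)=\max_i h_i(u)$ and $0\in\partial h(u)$.

## 3. Approximating the cone at a strict minimum

Craven uses a strict minimum to control problems with finitely many variables. That idea is applied here to finitely many multipliers instead. Condition (W) turns each finite stationarity condition into an inequality between function values, and such inequalities survive weak\* limits.

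Fix $q\in\operatorname{int}Q$. The set $B:=\{\tau\in Q^+:\tau q=1\}$ is compact. Define the penalty function

$$P_k(x):=\max_{\tau\in B}\tau[F(x)-F(p)]+k\operatorname{dist}(G(x),-S).$$

**Theorem 2** Let $S$ be any closed convex cone. Let $p$ be a weak minimum of (P) on a bounded open neighbourhood $U$. Assume that

- (A1) $\overline U$ is weakly compact, and $\tau F+\lambda G$ is weakly lower semicontinuous on $\overline U$, for all $\tau\in B$ and $\lambda\in S^+$;
- (A2) there are $\delta>0$ and finitely many $b_i\in K^+$ with $\max_i b_iH\ge\delta$ on the boundary of $U$;
- (A3) (W) holds at each $u\in U$.

Then there hold:

(a) For each $\varepsilon>0$ there are $u\in U$, $\tau\in B$ and $\lambda\in S^+$ with

$$\inf_X(\tau F+\lambda G)=(\tau F+\lambda G)(u)>\tau F(p)-\varepsilon.$$

Also, for some $\tau\in B$, $p$ minimizes $\tau F$ over the whole feasible set.

(b) (K2) and (Sad) are equivalent. They hold if and only if $P_k\ge0$ on $\overline U$ for some $k\ge0$.

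(c) If (CQ) holds, then (Sad), (K2) and (K3) hold.

**Remark** For a real objective, (a) gives a zero Lagrangian duality gap, with no constraint qualification. The condition in (b) is an exact penalty, or *calmness*, condition; compare Clarke (1983, Section 6.4).

**Proof** Let $A_k:=B\times\{\lambda\in S^+:\|\lambda\|\le k\}$. This set is convex and weak\* compact, and $P_k=\max_{b\in A_k}bH$. By (A1), $P_k$ is weakly lower semicontinuous on $\overline U$. So it has a minimum there, $v_k\le P_k(p)=0$.

The numbers $v_k$ increase to $0$. Otherwise, for some $\varepsilon>0$, the nested weakly compact sets $\{x\in\overline U:P_k(x)\le-\varepsilon\}$ have a common point $x$. This point is feasible, and $F(x)-F(p)\in-\operatorname{int}Q$. So $x\notin U$. But $H(x)\in-K$, so (A2) also excludes $x$ from the boundary.

Fix $\tau_0\in B$. By (A1), $\tau_0F$ is bounded below on $\overline U$. Hence, for large $N$, the functionals $b_i':=(\tau_0,0)+Nb_i$ satisfy $\max_i b_i'H>0$ on the boundary of $U$. Rescale each so that its first component lies in $B$. They then form a finite subset $E_0$ of some $A_{k_0}$.

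Let $k\ge k_0$ and $\varepsilon>0$. The sets $\{x\in\overline U:bH(x)>v_k-\varepsilon\}$, for $b\in A_k$, form a relatively weakly open cover of $\overline U$. So there is a finite set $E$, with $E_0\subset E\subset A_k$, such that

$$\psi:=\max_{b\in E}bH>v_k-\varepsilon\quad\text{on }\overline U.$$

Let $u$ minimize $\psi$ on $\overline U$. Since $\psi(u)\le\psi(p)\le0$, while $\psi>0$ on the boundary, $u\in U$. Theorem 1 gives $b\in\operatorname{co}E\subset A_k$ with $bH(u)=\psi(u)$ and $0\in\partial(bH)(u)$. From (A3),

$$(\forall x\in X)\quad bH(x)\ge bH(u)>v_k-\varepsilon. \tag{1}$$

(a) The first assertion follows from (1), since $v_k\to0$. In particular, there are $\tau_j\in B$ and $\lambda_j\in S^+$ with

$$(\forall x\in X)\quad \tau_j[F(x)-F(p)]+\lambda_jG(x)\ge-1/j. \tag{2}$$

For feasible $x$, $\lambda_jG(x)\le0$. So any cluster point $\tau$ of $(\tau_j)$ gives the second assertion.

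(b) By (W) at $p$, (K2) implies (Sad). If (Sad) holds, scaled so that $\tau\in B$, then $P_k\ge0$ for $k\ge\|\lambda\|$. Conversely, let $P_k\ge0$ on $\overline U$, and increase $k$ so that $k\ge k_0$. Then $v_k=0$. As $\varepsilon\to0$, the functionals $b$ in (1) have a weak\* cluster point in $A_k$, and it satisfies (Sad).

(c) The vectors $y$ for which $\inf_j\lambda_jy>-\infty$ form a convex cone. By (2), this cone contains $G(X)+S$, so it is $Y$. By the uniform boundedness principle, $(\lambda_j)$ is bounded. A weak\* cluster point of $(\tau_j,\lambda_j)$ then satisfies (Sad). ∎

**Theorem 3** Let $S$ be any closed convex cone, let $p$ be a strict minimum of (P), and let (W) hold in a neighbourhood of $p$. Assume either that

- (i) $\dim X<\infty$; or that
- (ii) $X$ is a Hilbert space, and the following are weakly lower semicontinuous on a closed ball about $p$: all $\tau F+\lambda G$ with $\tau\in B$, $\lambda\in S^+$, and $\tau_0F-\alpha\|\cdot\|^2$ for some $\tau_0\in B$ and $\alpha>0$.

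Then the conclusions of Theorem 2 hold for each sufficiently small open ball $U$ centred at $p$. In particular, (CQ) implies (Sad) and (K2).

**Proof** Only (A2) needs proof. If it fails, there is a net $(x_\nu)$ on the boundary of $U$ with $\limsup bH(x_\nu)\le0$ for every $b\in K^+$. Pass to a subnet converging weakly to some $x\in\overline U$. Then $bH(x)\le0$ for each $b=(\tau,\lambda)\in K^+$ with $\tau\ne0$, and hence for all $b\in K^+$. So $H(x)\in-K$, and strictness gives $x=p$.

In case (i), $x_\nu\to p$ in norm. In case (ii), $\limsup\tau_0F(x_\nu)\le\tau_0F(p)$ gives $\limsup\|x_\nu\|^2\le\|p\|^2$, so again $x_\nu\to p$ in norm. This is impossible for points on the boundary of $U$. ∎

## 4. Invexity at one point

In this section and the next, $S\ne Y$ and $S$ has interior. For $e\in\operatorname{int}S$, the base $S_1^+:=\{\lambda\in S^+:\lambda e=1\}$ is weak\* compact. Put

$$\sigma(y):=\max\{\lambda y:\lambda\in S_1^+\}.$$

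Then $\sigma$ is Lipschitz, and $\sigma(y+se)=\sigma(y)+s$. Also $-S=\{\sigma\le0\}$ and $-\operatorname{int}S=\{\sigma<0\}$.

Call a sequence $(y_n)$ *slow* if it is bounded and $\|y_{n+1}-y_n\|\to0$. Call $S$ of *Schur type* if, for each $e\in\operatorname{int}S$ and each slow sequence,

$$\big[(\forall\lambda\in S^+)\ \limsup_n\lambda y_n\le-\lambda e\big]\ \Rightarrow\ (\exists n)\ y_n\in-\operatorname{int}S. \tag{Sch}$$

Applied to tails of the sequence, (Sch) gives infinitely many such $n$. This is a one-sided relative of the quantitative Schur property of Kalenda and Spurný (2012).

**Theorem 4** Let $X$ be any Banach space, and let $S$ be of Schur type. Let $H$ be invex at the feasible point $p$, and let (CQ) hold. Then each of (Sad), (K2), (K3) is necessary and sufficient for a weak minimum at $p$.

**Proof** By Section 2, it suffices to deduce (Sad) from a weak minimum. Suppose that some convex combination $y=\sum\theta_iH(x_i)$ lies in $-\operatorname{int}K$. Let $\eta_i$ correspond to $x_i$ in (Ix), and put $\eta:=\sum\theta_i\eta_i$. By sublinearity,

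$$(\forall b\in K^+)\quad (bH)^\circ(p;\eta)\le b[y-H(p)].$$

Put $z_n:=H(p)+n[H(p+\eta/n)-H(p)]$. Then $\limsup bz_n\le by$ for all $b\in K^+$. The sequence is bounded. If $\kappa$ is a Lipschitz constant near $p$, then $\|z_{n+1}-z_n\|\le2\kappa\|\eta\|/(n+1)$ for large $n$. So the sequence is slow.

Every cluster point of its $\mathbf R^r$-components lies in $-\operatorname{int}Q$. So these components lie there for all large $n$. By (Sch), the $Y$-components lie in $-\operatorname{int}S$ infinitely often. Since $H(p)\in-K$,

$$H(p+\eta/n)=(1-1/n)H(p)+z_n/n\in-\operatorname{int}K$$

for infinitely many $n$. This contradicts the weak minimum.

Hence $\operatorname{co}H(X)$ does not meet $-\operatorname{int}K$. Separation gives $0\ne b=(\tau,\lambda)\in K^+$ with $bH\ge0$ on $X$. If $\tau=0$, then $\lambda\ge0$ on $G(X)+S$, and (CQ) forces $\lambda=0$. So $\tau\ne0$. ∎

**Theorem 5**

- (i) If $S_1^+$ is norm compact, then $S$ is of Schur type.
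- (ii) The cone $\{(a,v)\in\mathbf R\times\ell_1:\|v\|\le a\}$ is of Schur type, although its dual base is not norm compact.
- (iii) If $\sigma(w_n)\not\to0$ for some weakly null sequence $(w_n)$, then $S$ is not of Schur type.

**Remark** Case (i) includes the pointwise order on $C^1[0,1]$. Case (iii) includes the positive cones of $C[0,1]$ and $L^\infty(0,1)$, and the cone in (ii) with $\ell_2$ replacing $\ell_1$.

**Proof** (i) Suppose that $(y_n)$ is bounded, and $\lambda_ny_n\ge0$ with $\lambda_n\in S_1^+$. A norm cluster point $\lambda$ of $(\lambda_n)$ satisfies $\limsup\lambda y_n\ge0$. So the premise of (Sch) fails.

(ii) The classical sliding hump argument applies. If $y_n=(a_n,v_n)$ violates (Sch), then $a_n+\|v_n\|\ge0$ for all $n$. Also, for some $\delta>0$,

$$\limsup(a_n+\beta v_n)\le-\delta\quad\text{whenever }\|\beta\|_\infty\le1.$$

Pass to a subsequence with $v_n\to v\in\ell_1$ coordinatewise. Given $\varepsilon>0$, choose $N$ with $\sum_{i>N}|v(i)|<\varepsilon$. For a further subsequence there are disjoint finite blocks $I_n$ beyond $N$, such that $v_n$ has mass less than $3\varepsilon$ outside $[1,N]\cup I_n$.

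Let $\beta$ equal $\operatorname{sign}v$ on $[1,N]$, $\operatorname{sign}v_n$ on $I_n$, and $0$ elsewhere. Along this subsequence, $\beta v_n\ge\|v_n\|-6\varepsilon-o(1)$. This is a contradiction when $6\varepsilon<\delta$.

(iii) After passing to a subsequence, there are $c>0$ and $\lambda_n\in S_1^+$ with $\lambda_nw_n\ge c$, and $\lim_m\lambda_mw_n$ exists for each $n$. This limit equals $\lambda w_n$, for a weak\* cluster point $\lambda$ of $(\lambda_m)$, so it tends to $0$ with $n$. A further subsequence therefore satisfies $|\lambda_nw_{n+1}|\le c/2$ and $|\lambda_{n+1}w_n|\le c/2$.

The polygon through $w_1,\ w_1+w_2,\ w_2,\ w_2+w_3,\dots$ tends weakly to $0$, and $\sigma\ge c/2$ along it. Divide its $j$th edge into $j$ equal steps, and subtract $(c/2)e$ from each point. The resulting slow sequence violates (Sch), for the interior point $(c/2)e$. ∎

## 5. Invex problems without multipliers

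**Theorem 6** Let $S$ have interior and not be of Schur type. In each case below there is a problem (P) with real objective, satisfying Slater's condition, such that $p=0$ is a global minimum and (K3) fails.

- (i) $X$ is arbitrary; the minimum is strict, and $H$ is invex at $0$.
- (ii) $\dim X\ge2$; $H$ is invex everywhere.
- (iii) $\dim X=\infty$; the minimum is strict, $H$ is invex everywhere, and $bH$ is weakly lower semicontinuous for all $b\in K^+$.
- (iv) $X=\mathbf R\times L^2(0,1)$; the minimum is strict, $H$ is invex everywhere, and (A2) holds for a bounded convex $U$.

**Remark** By (i), the neighbourhood hypothesis in Theorem 3 cannot be replaced by invexity at $p$. By (iii), ordinary strictness cannot replace (A2). By (iv), the semicontinuity in (A1) cannot be omitted.

**Proof** Let $e$ and $(y_n)_{n\ge0}$ violate (Sch), and define $\sigma$ using this $e$. Let $y(s)$, $s\ge0$, be the piecewise linear function with $y(n)=y_n$. Since $\sigma(y_n)\ge0$ and the sequence is slow, $\liminf_{s\to\infty}\sigma(y(s))\ge0$. Put

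$$w(s):=y(s)+[\exp(-s)-\sigma(y(s))]e.$$

Then $w$ is bounded and Lipschitz, and its Lipschitz constant on $[s,\infty)$ tends to $0$. Also $\sigma(w(s))=\exp(-s)$, and $\limsup_{s\to\infty}\lambda w(s)\le-\lambda e$ for $\lambda\in S^+$.

With a constant $c$ chosen below, define

$$\gamma(t):=\begin{cases}-te,&-1\le t\le0,\\ t\,w(\log(1/t)),&0<t\le1,\\ \gamma(\pm1)-c(|t|-1)e,&\pm t>1.\end{cases}$$

For $\lambda\in Y^*$ and almost all $t\in(0,1)$,

$$(\lambda\gamma)'(t)=\lambda w(s)-(\lambda w)'(s),\qquad s=\log(1/t).$$

Hence $\gamma$ is Lipschitz, and

$$(\lambda\gamma)^\circ(0;1)\le-\lambda e\quad(\lambda\in S^+),\qquad \sigma(\gamma(t))>0\quad(0<|t|\le1). \tag{3}$$

Let $0\ne\ell\in X^*$, and write $t=\ell(x)$. Let $h\ge0$ be locally Lipschitz on $X$, with $h(0)=0$. Define

$$F(x):=t^2-t+h(x),\qquad G(x):=\gamma(t)+h(x)e.$$

Choose $x_\pm$ with $\ell(x_\pm)=\pm2$, and choose $c>1+\max\{h(x_+),h(x_-)\}$. Since $\sigma(\gamma(\pm1))=1$, both $x_\pm$ are Slater points.

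By (3), a feasible point has either $t=h(x)=0$ or $|t|>1$. In the second case $F(x)>0$. So $0$ is a global minimum. It is an isolated feasible point if $h$ vanishes only at $0$.

Call $x$ a *descent point* if either

- $\ell(x)=0$, and $h$ has strict derivative $0$ at $x$; or
- $h^\circ(x;\zeta)<0$ for some $\zeta\in\ker\ell$.

In the first case choose $\zeta$ with $\ell(\zeta)=1$, and use (3). In both cases there is $\alpha>0$ with

$$F^\circ(x;\zeta)\le-\alpha,\qquad (\lambda G)^\circ(x;\zeta)\le-\alpha\lambda e\quad(\lambda\in S^+).$$

So (K3) fails at a descent point. Moreover $H$ is invex there. Indeed, given $x'$, choose $s>0$ with $H(x')-H(x)+s\alpha(1,e)\in K$, and take $\eta=s\zeta$.

It remains to choose $\ell$ and $h$.

(i) Take $h(x)=\|x\|^2$. Then $0$ is a descent point.

(ii) Take $h(x)=\ell(x)^2\exp(\tilde\ell(x))$, where $\ell,\tilde\ell\in X^*$ are linearly independent. Every point is a descent point.

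(iii) An incomplete norm is used, a device familiar from Bessaga (1966). Let $(x_n)$ be a normalized basic sequence in $X$. Put

$$N(x):=\inf\Big\{\big\|x-\textstyle\sum c_nx_n\big\|+\sum|c_n|/n\Big\},$$

the infimum being over finitely supported sequences $(c_n)$. This is a continuous seminorm. If $N(x)=0$, then $x$ lies in the closed span of the $x_n$, and all its coordinates vanish. So $N$ is a norm.

Since $N(x_n)\le1/n$, the unit ball of $N$ is unbounded in $X$. By uniform boundedness, some $\ell\in X^*$ is unbounded on that ball. Hence $\ker\ell$ is $N$-dense in $X$.

Take $h=N^2$, which is convex and continuous, and so weakly lower semicontinuous. For $x\ne0$ there is $\zeta\in\ker\ell$ with $h(x+\zeta)<h(x)$. Convexity gives $h^\circ(x;\zeta)<0$. So every point, including $0$, is a descent point.

(iv) Write $x=(t,z)$ and $\ell(x)=t$. Adapting the quartic of Shkarin (1992), take

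$$h(t,z):=(\|z\|^2-t^2)^2+2t^2\int_0^1s\,(z(s)-t/2)^2\,ds.$$

If $t=0$, the $z$-gradient vanishes only at $z=0$. If it vanishes with $t\ne0$, then

$$(s+\mu)z(s)=st/2,\qquad \mu:=\|z\|^2/t^2-1\ge-1.$$

For $\mu<0$ this has no solution in $L^2$. For $\mu\ge0$ it gives $\|z\|\le|t|/2$, contradicting $\mu\ge0$. So every point is a descent point, and $h$ vanishes only at $0$.

Take $U=\{|t|<1/2,\ \|z\|<2\}$. On the part of the boundary where $\|z\|=2$, $F\ge1$. Where $t=\pm1/2$, $\lambda_\pm G\ge1/4$, for $\lambda_\pm\in S_1^+$ attaining $\sigma(\gamma(\pm1/2))$. This proves (A2). ∎

Theorems 3, 4 and 6 together prove the following.

**Theorem 7** Fix $X$, and a cone $S\subsetneq Y$ with interior. Consider the problems (P) that satisfy (CQ) and have a weak minimum at $p$.

- (a) (K2) holds for all those invex at $p$ if and only if $S$ is of Schur type. This remains true if the minimum is required to be strict.
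- (b) (K2) holds for all those invex everywhere, with a strict minimum, if and only if $S$ is of Schur type or $\dim X<\infty$.
- (c) When $\dim X\ge2$, (K2) holds for all those invex everywhere if and only if $S$ is of Schur type.

The same holds with (K3) or (Sad) in place of (K2).

**Remarks** The other hypotheses of Theorem 2 in Craven (2005) do not ensure that multipliers exist. In case (iii), take

$$X=\ell_2,\qquad \ell(x)=x_0,\qquad N(x)^2=\sum_{n\ge1}2^{-n}(x_n-x_0)^2.$$

Take $S=\{(a,v)\in\mathbf R\times\ell_2:\|v\|\le a\}$, $e=(1,0)$ and $y_n=(-1,v_n)$, where $(v_n)$ is a slow, weakly null sequence of unit vectors.

The truncations of $F$ and $G$ are equi-Lipschitz, and converge uniformly, on bounded sets. Small spheres about $0$ contain no feasible point. Each $\lambda G$ is strictly differentiable at $0$, and the only weak limit there of derivatives of $G$ is the rank-one map $x\mapsto-x_0e$. With this Jacobian, Craven's invexity, constraint qualification and closed-cone assumption all hold. Yet (K3) fails.

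Craven also asked whether a weak minimum of an invex problem minimizes some $\tau F$ over the feasible set. Theorems 2 and 4 give positive answers under their hypotheses. In general the answer is negative. In Theorem 6, take $Q=\mathbf R_+^2$ and the two objectives

$$F_\pm:=F-C\max(0,\pm t-1).$$

Descent points are unaffected, and $0$ remains a global weak minimum. For large $C$, the objective vectors at $x_+$ and $x_-$ have a sum with both components negative. So no nonzero nonnegative combination of the objectives is minimized at $0$ over the feasible set.

## 6. Characterizing invex without a closed cone

Now let $H=(f_1,\dots,f_m)$ be locally Lipschitz, with $K=\mathbf R_+^m$. A polyhedral cone reduces to this case, on composing with the generators of its dual. Define

$$M(u):=\Big\{\lambda\ge0:0\in\sum\lambda_i\partial f_i(u)\Big\}=\Big\{\lambda\ge0:\sum\lambda_if_i^\circ(u;\cdot)\ge0\Big\}.$$

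The criterion in Theorem 4 of Craven (2005) becomes

$$\lambda\in M(u)\ \Rightarrow\ u\text{ minimizes }\lambda H\text{ over }X. \tag{C}$$

Invexity at $u$ implies (C), by weighting and adding the inequalities in (Ix).

**Theorem 8** Let $X=\mathbf R^n$, and let (C) hold at every point of an open set $\Omega$. Then $H$ is invex at every point of a residual subset of $\Omega$.

**Proof** Each $M(u)$ is a convex cone. The map $u\mapsto M(u)\cap[0,1]^m$ has nonempty values and a closed graph, so it is upper semicontinuous. By Fort (1951), such a compact-valued map is also lower semicontinuous on a residual set. Fix $p\in\Omega$ in this set.

Put $\varphi_i:=f_i^\circ(p;\cdot)$. Let $\mathcal A$ be the set of limits of Jacobians $H'(u_k)$, at points of differentiability $u_k\to p$. By Clarke (1983, Theorem 2.5.1),

$$\varphi_i(\eta)=\max_{A\in\mathcal A}(A\eta)_i.$$

Choose $\lambda\in M(p)\cap[0,1]^m$ whose support $J$ contains the support of every element of $M(p)$. If $H'(u_k)\to A$, lower semicontinuity gives $\lambda_k\in M(u_k)$ with $\lambda_k\to\lambda$. By (C), $\lambda_kH'(u_k)=0$. Therefore

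$$(\forall A\in\mathcal A)\quad\lambda A=0. \tag{4}$$

Let $V:=\{\eta:\varphi_i(\eta)\le0\ (i\in J)\}$. By (4), $\eta\in V$ exactly when $(A\eta)_i=0$ for all $A\in\mathcal A$ and $i\in J$. So $V$ is a subspace, and each $\varphi_i$ with $i\in J$ is unchanged by translation along $V$. If $J\ne\emptyset$, compactness of the unit sphere of $V^\perp$ gives $c>0$ with

$$\max_{i\in J}\varphi_i(\eta)\ge c\operatorname{dist}(\eta,V). \tag{5}$$

Consider the convex cone

$$D:=\{y\in\mathbf R^J:(\exists\eta)(\forall i\in J)\ \varphi_i(\eta)\le y_i\}.$$

It is closed, because $\eta$ may be taken in $V^\perp$, where (5) bounds it. Each element of $D^+$, extended by zeros, lies in $M(p)$. So (C) and the bipolar theorem give, for each $x$, a vector $\eta$ with

$$\varphi_i(\eta)\le f_i(x)-f_i(p)\qquad(i\in J). \tag{6}$$

If $J=\emptyset$, take $\eta=0$.

Next, some $\zeta\in V$ has $\varphi_i(\zeta)<0$ for all $i\notin J$. To see this, use the alternative of Fan, Glicksberg and Hoffman (1957): if finitely many convex functions are nowhere all negative on a convex set, then some convex combination of them is nonnegative there.

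If $\zeta$ did not exist, there would be $0\ne\mu\ge0$, supported outside $J$, with $\sum\mu_i\varphi_i\ge0$ on $V$. If $J=\emptyset$, then $\mu\in M(p)$, a contradiction. Otherwise (5) and the Lipschitz property give

$$\sum\mu_i\varphi_i+L\max_{j\in J}\varphi_j\ge0\quad\text{on }X,$$

for large $L$. The alternative now gives $\nu\ge0$, supported in $J$, with $\mu+\nu\in M(p)$. This contradicts the choice of $J$.

Replacing $\eta$ by $\eta+s\zeta$, with $s$ large, preserves (6) and extends it to all indices. So $H$ is invex at $p$. ∎

**Remarks** In each of the following examples Craven's criterion holds everywhere. They show that none of the restrictions in Theorem 8 can simply be removed.

*The exceptional set can be nonempty.* On $\mathbf R^2$, let $H=(x+g,-x)$, where

$$g(x,y):=\big(\sqrt{x^2+y^2}-y\big)\max(0,1-y)^2\ge0.$$

Where $g>0$, $\partial g/\partial y<0$, so $M=\{0\}$. At each zero of $g$ other than the origin, $\partial g=\{0\}$. At the origin, $\partial g$ is the unit disc centred at $(0,-1)$. Hence, at every zero of $g$, $\lambda\in M$ forces $\lambda_1=\lambda_2$, and (C) follows.

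Invexity at the origin, tested at $(1,1)$, would require both $\eta_1\ge1$ and $\eta_1+\|\eta\|-\eta_2\le1$. These are incompatible.

*The cone cannot be arbitrary.* Let $K=\{(a,b,c):\sqrt{b^2+c^2}\le a\}$, and let $H(x,s)=(x,x,\max(0,s)^2)$. If $\lambda\in K^+$ and $\lambda H'(x,s)=0$, then $\lambda$ is a multiple of $(1,-1,0)$, so $\lambda H\equiv0$. But $H$ is invex at no point with $s\le0$, since $K$ contains no vector $(a,a,1)$.

*The domain cannot be arbitrary.* Take the standard Lipschitz function $\omega$ on $\mathbf R$, with $\omega(0)=0$ and $\omega'=\pm1$ almost everywhere, each sign occurring with positive measure in every interval. On $\ell_2$, let

$$H=(f,-f),\qquad f(x):=\sum\big(2^{-n}x_n+4^{-n}\omega(x_n)\big).$$

At every point $u$,

$$(\pm f)^\circ(u;\eta)=\sum\big(\pm2^{-n}\eta_n+4^{-n}|\eta_n|\big).$$

If $\lambda\in M(u)$, then $|\lambda_1-\lambda_2|\le2^{-n}(\lambda_1+\lambda_2)$ for all $n$. So $\lambda H\equiv0$, and (C) holds. Adding the two invex inequalities forces $\eta=0$, and hence $f(x)=f(u)$. Since $f$ is not constant, $H$ is invex nowhere.
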